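# A short proof of the facet theorem for stochastic network flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multistage stochastic network flow problems can be written as flow problems on acyclic directed hypergraphs with disjoint reachability. Suppose that the supplies and capacities are integral and nondegenerate, and that every node has an uncapacitated outgoing edge. Estes and Ball proved that each inequality of the natural formulation is then either redundant or facet-defining for the integer hull. We give a short proof. A single induction, which deletes one node at a time, shows that the face of the linear relaxation defined by any one inequality is affinely spanned by its integral points. The theorem then follows from elementary properties of polytopes. Under the same assumptions, we also determine exactly which inequalities define facets.

**Key words.** network flow, stochastic integer programming, directed hypergraphs, facets, affine hull

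**AMS subject classifications.** 90C35, 90C27, 90C57

## 1. Background, contributions, and layout

An ordinary network flow problem with integral data has an integral feasible polytope [5, 9]. This fails when flow must be committed before uncertain parameters are observed. One decision then feeds several scenarios, so an edge has one origin and several destinations. Hypergraphs with edges of this kind are called F-graphs; see [3] for a survey.

Much is known when there are no capacities. Glockner and Nemhauser [4] described the extreme points of single-source, single-sink stochastic networks in terms of compaths. Integrality results for more general uncapacitated systems appear in [6, 8].

Estes and Ball [2] studied the capacitated problem on ADF-graphs, a class of F-graphs that includes those arising from scenario trees. They showed that integral optimization is NP-hard even if every node has an uncapacitated outgoing edge. For such instances, with integral and nondegenerate data, they also proved that every inequality in each of three equivalent formulations is facet-defining or redundant [2, Theorem 6.4]. Their proof is deferred to a supplement, which contains a dimension theorem and three theorems giving conditions for the individual constraints.

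Two other works address related questions. Doignon and Saito [1, Proposition 6.6] identify the facets of the uncapacitated unit flow polytope of an ordinary acyclic network. Karagoz, Mildebrath, and Schaefer [7] determine when a facet of a single-scenario problem remains a facet of the extensive form. Neither result is used here.

### 1.1. Contributions

We reprove the theorem of Estes and Ball under its original hypotheses, (A1)–(A4) below, for all three formulations. The new step is Proposition 4.1. It shows that the face defined by an inequality has the same dimension in the integer hull as in the linear relaxation. We therefore never need to know which inequalities are facets in order to prove the theorem. All types of constraint, and the dimension of the integer hull, are handled by one induction. No routing along paths and no list of affinely independent flows is needed. The only outside result used is the integrality of ordinary network flows.

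Several ingredients come from [2]:

- the observation that the nodes preceding a given node form an ordinary network (Lemmas 4.1–4.3 there);
- the extension of a flow along uncapacitated edges (Lemma 5.4 there);
- the elimination of the variables of those edges (Theorem 6.1 there).

We prove everything we need of these.

Theorem 5.3 adds necessary and sufficient conditions for each inequality to define a facet. Conditions serving this purpose are given in Theorems SM9.1–SM9.3 of the supplement to [2]. That supplement was not available to us, so our comparison rests on the published article, and we claim no priority for the conditions.

### 1.2. Layout

Section 2 defines the flow polytope. Section 3 states the assumptions and derives the one structural fact that we need. Section 4 contains the induction. The proof of the main theorem is completed in subsection 5.2. Subsections 5.3 and 5.4, on which that proof does not depend, give the facet conditions and two examples. Section 6 concludes.

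## 2. F-graphs and their flow polytopes

An *F-graph* $H$ has a finite nonempty node set $V$ and a finite edge set $E$. Each edge has one *origin* in $V$ and a set of *destinations*. Destinations outside $V$ play no role and are ignored. An edge with no destination in $V$ is a *delivery edge*. We write $E^+(v)$ for the edges with origin $v$, and $E^-(v)$ for the edges that have $v$ as a destination.

Each node $v$ has a supply $q_v$. Each edge $e$ in a set $\mathscr C\subseteq E$ has a capacity $a_e$, and we put $a_e=\infty$ for $e\notin\mathscr C$. The *throughput* of $v$ under $f\in\mathbb R^E$ is

$$b_v(f)=q_v+\sum_{e\in E^-(v)}f_e .$$

The flow polytope $\mathscr P_1$ is defined by

$$\sum_{e\in E^+(v)}f_e=b_v(f)\qquad \forall v\in V, \tag{2.1}$$

$$f_e\le a_e\qquad \forall e\in\mathscr C, \tag{2.2}$$

$$f_e\ge 0\qquad \forall e\in E. \tag{2.3}$$

The *integer hull* of a polytope is the convex hull of its integral points. A *facet* is a nonempty face of codimension one. An inequality is *redundant* if deleting it from the formulation leaves the set of real solutions unchanged. We write $\chi_e$ for the unit vector of edge $e$, and $\operatorname{aff}$ for the affine hull.

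## 3. Reachability in ADF-graphs

A *path* is a sequence of edges in which the origin of each edge after the first is a destination of the edge before it. It leads from the origin of its first edge to any destination of its last edge. We write $u\prec v$ if some path leads from $u$ to $v$, and $u\preceq v$ if $u\prec v$ or $u=v$. The F-graph is *acyclic* if $v\prec v$ never holds. In that case $\preceq$ is a partial order, and a *topological order* is a linear extension of it. Bounding the throughputs in topological order shows that $\mathscr P_1$ is bounded.

A *subgraph* consists of some nodes and some edges whose origins are among those nodes. It is a *compath starting at $u$* if, within the subgraph, every node has exactly one outgoing edge and $u$ is the only node with no incoming edge. The F-graph has *disjoint reachability* if every compath is an out-tree, meaning that each of its nodes other than the start has exactly one incoming edge in it. An acyclic F-graph with disjoint reachability is an *ADF-graph*.

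We use the following assumptions.

- **(A1)** $H$ is an ADF-graph.
- **(A2)** Every node $v$ has an uncapacitated outgoing edge $x_v$. We put $X=\{x_v:v\in V\}$.
- **(A3)** The supplies are nonnegative integers, and the capacities on $\mathscr C$ are positive integers.
- **(A4)** For every node $v$ there is a node $s\preceq v$ with $q_s>0$.

These are the hypotheses of [2, section 6]. There $X$ is called an uncapacitated spanning in-forest, and (A4) and the positivity of the capacities are the nondegeneracy assumptions. Integrality of the data is stated in Theorem 6.3 of [2] and is implicit in Theorem 6.4. It cannot be omitted, since no integral flow attains a fractional capacity.

**Lemma 3.1.** *Assume (A1) and (A2), and let $v$ be a node. Every edge has at most one destination $w$ with $w\preceq v$.*

*Proof.* Suppose that an edge $e$ with origin $u$ has distinct destinations $w,w'\preceq v$. Choose a node $z$ and possibly empty paths from $w$ and from $w'$ to $z$, with as few edges in total as possible. The two paths share no node except $z$, and by acyclicity neither visits $u$. Hence $e$, the edges of the two paths, and $x_z$, together with their origins, form a compath starting at $u$. In this compath $z$ has two incoming edges, which contradicts disjoint reachability. ∎

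## 4. Integral points on faces

We use the following classical fact [5], [9, Chapter 19]. Let each column of a $\{0,\pm1\}$-matrix $A$ contain at most one $+1$ and at most one $-1$. Then every polytope $\{f:Af=q,\ \ell\le f\le h\}$, with $q$ integral and all finite bounds integral, is the convex hull of its integral points.

**Proposition 4.1.** *Assume (A1)–(A3), and let $v$ be a node. Let $F$ be the face of $\mathscr P_1$ obtained by imposing equality in some, possibly none, of the inequalities on edges whose origins are $\preceq v$. Then*

$$\operatorname{aff}(F\cap\mathbb Z^E)=\operatorname{aff}F .$$

*Proof.* We use induction on $|V|$. Suppose first that every node is $\preceq v$, as happens when $|V|=1$. By Lemma 3.1, each edge has at most one destination. Thus (2.1) is an ordinary network system, and $F$ is the convex hull of its integral points.

Otherwise there is a maximal node $u\ne v$. All its outgoing edges are delivery edges. Delete $u$ and these edges. The smaller F-graph satisfies (A1)–(A3), and the imposed equalities define a face $F'$ of its flow polytope to which the induction hypothesis applies. Write $f=(y,z)$, where $z$ is the flow on $E^+(u)$. The throughput $b_u$ depends only on $y$, and

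$$F=\Big\{(y,z):\ y\in F',\ \ \sum_{e\in E^+(u)}z_e=b_u(y),\ \ 0\le z_e\le a_e\ \ \forall e\in E^+(u)\Big\}.$$

Let $\sigma(y)$ be the extension of $y$ that puts all of $b_u(y)$ on $x_u$. The map $\sigma$ is affine, sends $F'$ into $F$, and preserves integrality. Put $\Lambda=\operatorname{aff}(F\cap\mathbb Z^E)$. The induction hypothesis gives $\sigma(F')\subseteq\Lambda$. If $b_u$ vanishes on $F'$, then $F=\sigma(F')$ and we are done.

If $b_u$ does not vanish on $F'$, then, *again by the induction hypothesis*, it does not vanish on all integral points of $F'$. Hence $b_u(y^*)\ge1$ for some integral $y^*\in F'$. Let $e\in E^+(u)\setminus\{x_u\}$. Since $a_e\ge1$, both $\sigma(y^*)$ and $\sigma(y^*)+\chi_e-\chi_{x_u}$ are integral points of $F$. So $\chi_e-\chi_{x_u}$ is a direction of $\Lambda$. Every point of $F$ now satisfies

$$(y,z)=\sigma(y)+\sum_{e\in E^+(u)\setminus\{x_u\}}z_e\,(\chi_e-\chi_{x_u})\in\Lambda . \qquad ∎$$

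## 5. Facet-defining inequalities

Throughout this section, $S$ is the solution set of (2.1) and $D=|E|-|V|$.

### 5.1. The three formulations

Write $w\preceq^X v$ if $w=v$ or a path of edges in $X$ leads from $w$ to $v$. Put

$$r_w(f)=q_w+\sum_{e\in E^-(w)\setminus X}f_e-\sum_{e\in E^+(w)\setminus X}f_e .$$

The second formulation of [2], $\mathscr P_2$, replaces (2.1) by

$$f_{x_v}=\sum_{w\preceq^X v}r_w(f)\qquad\forall v\in V. \tag{5.1}$$

The third, $\mathscr P_3\subseteq\mathbb R^{E\setminus X}$, requires the right-hand sides of (5.1) to be nonnegative and keeps (2.2) and (2.3) for the edges outside $X$.

**Lemma 5.1.** *Assume (A1)–(A3). The systems (2.1) and (5.1) are equivalent. Consequently $\mathscr P_1=\mathscr P_2$, and omitting the coordinates in $X$ is an affine bijection from $S$ to $\mathbb R^{E\setminus X}$. This bijection preserves integrality in both directions and carries the inequalities of $\mathscr P_1$ to those of $\mathscr P_3$. In particular, $\dim S=D$.*

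*Proof.* Let $N_{vw}=1$ if $v$ is a destination of $x_w$, and $N_{vw}=0$ otherwise. Then (2.1) reads $(I-N)f_X=r(f)$. By acyclicity $N$ is nilpotent, so this is equivalent to

$$f_X=(I+N+N^2+\cdots)\,r(f).$$

The $(v,w)$ entry of this sum of matrices counts the paths from $w$ to $v$ in $X$, including the empty path when $w=v$. Two such paths would separate at an edge with two destinations $\preceq v$, which Lemma 3.1 excludes. This gives (5.1). The remaining claims follow because (5.1) expresses $f_X$ in the other coordinates with integral coefficients. ∎

### 5.2. The facet theorem

**Theorem 5.2** (Estes and Ball [2, Theorems 6.3 and 6.4]). *Assume (A1)–(A4), and let $i\in\{1,2,3\}$. The integer hull of $\mathscr P_i$ has dimension $D$, and every inequality of $\mathscr P_i$ is facet-defining for the integer hull or is redundant.*

*More precisely, an inequality defines a facet of the integer hull if and only if it defines a facet of $\mathscr P_i$. All the other inequalities can be deleted simultaneously without changing $\mathscr P_i$.*

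*Proof.* By Lemma 5.1, it suffices to treat $\mathscr P_1$.

We first build a flow $f^\circ$ at which every inequality is strict, visiting the nodes in topological order. By (A4), each node $v$ has positive supply or an incoming edge, so its throughput is positive when we reach it. Put a small positive amount on each outgoing edge other than $x_v$, and the positive remainder on $x_v$. The existence of $f^\circ$ shows that $\operatorname{aff}\mathscr P_1=S$.

By Proposition 4.1 with no equality imposed, the integer hull also has dimension $D$. Now apply the proposition to a single inequality, taking for $v$ the origin of its edge. The faces that this inequality defines in $\mathscr P_1$ and in the integer hull have the same dimension. So one is a facet exactly when the other is.

It remains to recall why the facet-defining inequalities suffice to describe $\mathscr P_1$. Take a minimal subfamily of the inequalities that defines $\mathscr P_1$ within $S$. For each member, some point of $S$ violates that member and no other. The segment from $f^\circ$ to this point contains a point at which that member is tight and all other members are strict. Hence each member defines a facet of $\mathscr P_1$. ∎

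### 5.3. Conditions for an inequality to define a facet

Let $d(v)=|E^+(v)|$, and let $m_v$ and $M_v$ be the minimum and maximum of $b_v$ over $\mathscr P_1$. A feasible flow on the nodes $\preceq v$ extends to $H$ by using only edges of $X$ at the other nodes. So, by Lemma 3.1, $m_v$ and $M_v$ are the optimal values of two ordinary network flow problems.

For an edge $e$ with origin $v$, put

$$\alpha_e=\sum_{g\in E^+(v)\setminus\{e\}}a_g ,$$

which may be infinite. We say that $e$ *cuts off* a node $u$ if $q_u=0$ and every path to $u$ from a node of positive supply uses $e$. We call $e$ *thin* if $d(u)=1$ for every node $u$ that it cuts off.

**Theorem 5.3.** *Assume (A1)–(A4), and let $e$ be an edge with origin $v$. The following statements hold for the integer hull of $\mathscr P_1$.*

(a) *Let $d(v)\ge2$. Then $f_e\ge0$ defines a facet if and only if $e$ is thin and one of the following holds: (i) $m_v<\alpha_e$; (ii) $d(v)=2$ and $m_v=M_v=\alpha_e$.*

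(b) *Let $e\in\mathscr C$. Then $f_e\le a_e$ defines a facet if and only if one of the following holds: (i) $M_v>a_e$; (ii) $d(v)=2$, $m_v=M_v=a_e$, and $x_v$ is thin.*

(c) *Let $d(v)=1$. Then $f_e\ge0$ defines a facet if and only if $q_v=0$, the node $v$ has exactly one incoming edge $g$, and $f_g\ge0$ defines a facet.*

Lemma 5.1 transfers these conditions to $\mathscr P_2$ and $\mathscr P_3$.

*Proof.* By Theorem 5.2, we may work with the face $F$ that the inequality defines in $\mathscr P_1$. We use two observations.

First, let $K$ be a subgraph in which every node has an outgoing edge. The solution set of its conservation equations has dimension $|E(K)|-|V(K)|$. Indeed, one chosen outgoing edge per node can be eliminated as in Lemma 5.1.

Second, suppose that $d(v)\ge2$ and that $F$ is a facet on which all flows leaving $v$ are constant. Then

$$d(v)=2\quad\text{and}\quad m_v=M_v. \tag{5.2}$$

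To see this, use the flows outside $X$ as coordinates on $S$. The $d(v)-1$ coordinates at $v$ are constant on $F$. So is $b_v$, which is an affine function of the coordinates at nodes $\prec v$. If (5.2) failed, $F$ would satisfy two independent equations on $S$.

(a) Suppose that $m_v<\alpha_e$. Let $Y$ be the set of nodes cut off by $e$. It contains no node $\preceq v$. Let $K$ be obtained by deleting $e$, the nodes of $Y$, and their outgoing edges. Induction in topological order shows that the flows leaving $Y$ vanish on $F$. Thus $F$ is the flow polytope of $K$, padded with zeros.

We construct a point of that polytope at which all its inequalities are strict. A suitable convex combination of $f^\circ$ and a minimizer of $b_v$ is strictly feasible in $H$ and has $0<b_v<\alpha_e$. Keep its flows on edges leaving nodes $\prec v$. Divide $b_v$ among the edges of $E^+(v)\setminus\{e\}$, strictly within their bounds. Treat the remaining nodes of $K$ as in the construction of $f^\circ$; each has positive supply or an incoming edge in $K$. It follows that

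$$\dim F=|E(K)|-|V(K)|=D-1-\sum_{u\in Y}\big(d(u)-1\big).$$

So $F$ is a facet exactly when $e$ is thin.

Now suppose that $m_v\ge\alpha_e$. On $F$, every other edge leaving $v$ is saturated. By (5.2), $F$ can be a facet only if $d(v)=2$ and $m_v=M_v=\alpha_e$. When these conditions hold, the capacity constraint on the second edge at $v$ is equivalent on $S$ to $f_e\ge0$. Removing that capacity leaves $\mathscr P_1$ unchanged and returns us to the previous case.

(b) Suppose that $M_v>a_e$, and take a flow with $b_v>a_e$. Keep it on edges leaving nodes $\prec v$, put all of $b_v$ on $e$, and use only $X$ at the remaining nodes. The result violates no constraint except $f_e\le a_e$. This inequality is therefore not redundant, and it defines a facet by Theorem 5.2.

Suppose that $M_v\le a_e$. On $F$, all other flows leaving $v$ are zero. By (5.2), $F$ can be a facet only if $d(v)=2$ and $m_v=M_v=a_e$. In that case $f_e\le a_e$ is equivalent on $S$ to $f_{x_v}\ge0$, and (a) applies.

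(c) Here $f_e=b_v(f)$. If $q_v>0$, then $F$ is empty. If $q_v=0$ and $g$ is the only incoming edge, then $f_e=f_g$ on $S$. By (A4), it remains to consider a nonempty $F$ when $v$ has at least two incoming edges.

Let $Z$ be the set of edges whose flow vanishes throughout $F$, and let $Y$ be the set of nodes whose throughput does. All edges entering or leaving a node of $Y$ belong to $Z$. Deleting $Y$ and $Z$ leaves a subgraph in which each node has an outgoing edge. Hence

$$\dim F\le D-|Z|+|Y|.$$

Each node of $Y$ has zero supply and therefore has an incoming edge. Also $v\in Y$. Select the following edges of $Z$:

- one incoming edge of each $u\in Y$ with $u\prec v$, and two incoming edges of $v$;
- the edge $e$, and the edge $x_u$ for each $u\in Y$ with $u\not\preceq v$.

The edges in the first group are distinct by Lemma 3.1, and their origins are $\prec v$. The edges in the second group have distinct origins, none of which is $\prec v$. Thus $|Z|\ge|Y|+2$, and $F$ is not a facet. ∎

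### 5.4. Two examples

**Proposition 4.1 does not extend to all faces.** This example is a variation on [2, Figure 7]. Nodes $s$ and $t$ have unit supply, and nodes $v$ and $w$ have none. There are uncapacitated edges $e_1=(s,\{v,w\})$, $e_2=(t,\{v\})$, and $e_3=(t,\{w\})$. Each of $s$, $v$, and $w$ has an uncapacitated delivery edge. Each of $v$ and $w$ also has a delivery edge of capacity one. Assumptions (A1)–(A4) hold.

On the face $f_{x_v}=f_{x_w}=0$ we have

$$f_{e_1}+f_{e_2}\le1,\qquad f_{e_1}+f_{e_3}\le1,\qquad f_{e_2}+f_{e_3}=1 .$$

Every integral point of this face has $f_{e_1}=0$. The face also contains a point with $f_{e_1}=f_{e_2}=f_{e_3}=\tfrac12$.

**Theorem 5.2 needs disjoint reachability.** Node $s$ has unit supply, an uncapacitated delivery edge, and an uncapacitated edge $g=(s,\{u,v\})$. Nodes $u$ and $v$ have no supply. The only edge leaving $u$ is uncapacitated and goes to $v$. Node $v$ has an uncapacitated delivery edge and a delivery edge $e$ of capacity one.

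Here $b_v=2f_g$, and the integral values of $(f_g,f_e)$ are $(0,0)$, $(1,0)$, and $(1,1)$. The inequality $f_e\le1$ is tight at only one vertex of this triangle. It is not redundant, since it alone excludes $(1,2)$.

## 6. Conclusion

Under (A1)–(A4), the facet theorem rests on two facts. The nodes preceding the origin of an edge form an ordinary network. The remaining nodes can be restored one at a time without losing the property that a face is spanned by its integral points. The argument says nothing about facets of the integer hull that are absent from the formulation. The first example above shows that such facets exist, and describing useful families of them is a natural next step.
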